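# Stability and Failure of One-Pass Gram-Schmidt GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** One Gram-Schmidt pass in GMRES applies an approximate projector $I-V_kT_kV_k^T$. The correction matrix $T_k$ represents a relaxation for the normal equations: Jacobi gives classical Gram-Schmidt (CGS) and Gauss-Seidel gives modified Gram-Schmidt (MGS). We classify the methods that normalize by the computed norm and have $T_k=I-\alpha L_k-\beta L_k^T+O(\|L_k\|^2)$, where $\alpha,\beta$ are fixed and $L_k$ is the strictly lower triangular part of $V_k^TV_k$. If $(\alpha,\beta)$ is $(1,0)$, $(1,1)$ or $(2,0)$, well-conditioned systems of order $n$ are solved to working accuracy within $n$ steps. For every other pair and every sufficiently small unit roundoff $u$, there is a system of order $n=O(\log(1/u))$, with condition number bounded independently of $u$, on which the first $n$ relative residuals all exceed a positive constant. Among the splittings $T_k=(I+\alpha L_k+\beta L_k^T)^{-1}$, only forward Gauss-Seidel and the exact solve are backward stable. For CGS the failure can be total. On a system of the same kind, every computed iterate is exactly zero for on the order of $u^{-1/2}$ steps, and forever if the method is restarted within that range. The counterexamples hold in binary round-to-nearest arithmetic with unbounded exponent range and the same summation order in every matrix row.

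## 1. Introduction

Let $A$ be a real nonsingular matrix of order $n$, and let GMRES [13] be applied to $Ax=b$ with $x_0=0$. After $k$ steps the Arnoldi process gives

$$b=\rho v_1,\qquad AV_k=V_{k+1}H_{k+1,k}.$$

The iterate is $x_k=V_ky$, where $y$ minimizes $\|\rho e_1-H_{k+1,k}y\|$. Its quality is measured by the normwise backward error

$$\operatorname{berr}(x_k)=\frac{\|b-Ax_k\|}{\|b\|+\|A\|\,\|x_k\|}.$$

We call an implementation *backward stable* if, for some polynomial $\pi$, it achieves $\min_{k\le n}\operatorname{berr}(x_k)\le\pi(n)u$ whenever $\pi(n)u\,\kappa(A)\le1$. We call it *weakly stable* if this holds on each class $\kappa(A)\le K$, with $\pi$ allowed to depend on $K$. Drkošová et al. [4] proved backward stability for Householder GMRES. Paige, Rozložník and Strakoš [10] proved it for MGS-GMRES, although the MGS basis loses orthogonality [1].

Ruhe [12] observed that a Gram-Schmidt pass is one relaxation step for the normal equations $V_k^TV_kh=V_k^TAv_k$. CGS is a Jacobi step and MGS is a Gauss-Seidel step. Świrydowicz et al. [15] stored the relaxation in a small correction matrix $T_k$ and obtained algorithms with few synchronizations. Thomas, Carson, Rozložník, Carr and Świrydowicz [16] developed this view further, compared several correction matrices, and analyzed GMRES with two Gauss-Seidel passes. Their work makes $T_k$ a design choice and raises the question of which choices give a reliable solver with one pass.

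The literature leaves this question open even for $T_k=I$, the default in PETSc [11]. For $m$ columns with condition number $\kappa$, Kiełbasiński [8] bounded the loss of orthogonality of CGS by a multiple of $u\kappa^{m-1}$; see [2] for the block case. Giraud et al. [6] stated a bound of order $u\kappa^2$. Such a law would still let GMRES reach a backward error near $\sqrt u$ on well-conditioned systems; compare [3, Section 5.2]. Smoktunowicz, Barlow and Langou [14] showed that the quadratic bound requires a Pythagorean normalization, and gave numerical examples in which standard CGS violates it. These results do not say what accuracy standard CGS-GMRES can guarantee.

### Contributions

Write $L_k$ for the strictly lower triangular part of $V_k^TV_k$. We consider all correction matrices that satisfy

$$T_k=I-\alpha L_k-\beta L_k^T+O(\|L_k\|^2)\tag{1.1}$$

for small $\|L_k\|$, uniformly in $k$, with fixed real $\alpha$ and $\beta$. We call $T_k=(I+\alpha L_k+\beta L_k^T)^{-1}$ a *splitting*, and we put

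$$\mathcal S=\{(1,0),\ (1,1),\ (2,0)\}.$$

The theorems concern Algorithm 2.1 in $t$-bit arithmetic, $u=2^{-t}$, under assumptions (F1)–(F3) of Section 2.

**Theorem 1.1.** *Let $(\alpha,\beta)\in\mathcal S$, and define $\nu$ by the table.*

| | $(1,0)$ or $(1,1)$ | $(2,0)$ |
|---|---|---|
| splitting | $\nu=0$ | $\nu=1$ |
| any $T_k$ satisfying (1.1) | $\nu=1$ | $\nu=3$ |

*There is a polynomial $\pi$, depending only on the method, such that $\pi(n)u\,\kappa(A)^{\nu+1}\le1$ implies $\operatorname{berr}(x_k)\le\pi(n)u\,\kappa(A)^\nu$ for some $k\le n$.*

**Theorem 1.2.**

*(a) Let $(\alpha,\beta)\notin\mathcal S$. There are constants $K,c>0$, depending only on the method, with the following property. For all sufficiently large $t$ there is a sparse floating-point system of order $n=O(t)$, with $\kappa(A)\le K$, such that*

$$\|b-Ax_k\|\ge c\|b\|\quad\text{and}\quad\operatorname{berr}(x_k)\ge c\qquad\text{for all }k\le n.$$

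*(b) Let $\alpha\ne1$. There is $c>0$ such that, for every sufficiently large $K$ and all $t\ge t_0(K)$, some floating-point system of order $4$ with $\kappa(A)=\Theta(K)$ has $\operatorname{berr}(x_k)\ge cu\,\kappa(A)$ for all $k\le4$.*

Thus a method satisfying (1.1) is weakly stable if and only if $(\alpha,\beta)\in\mathcal S$. A splitting is backward stable if and only if it is forward Gauss-Seidel or the exact solve. In particular, MGS with its loop reversed is not even weakly stable. For CGS, neither many further steps nor restarting removes the failure.

**Theorem 1.3.** *There are absolute constants $K,c>0$ with the following property. For all sufficiently large $t$ there is a sparse floating-point matrix $A$ of order $n=O(t)$, with $\kappa(A)\le K$, on which CGS-GMRES with $b=e_1$ computes*

$$x_k=0\quad\text{exactly, for all }k\le cu^{-1/2}.$$

*With any restart length up to $cu^{-1/2}$, every iterate of every cycle is zero.*

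MGS-GMRES solves the same system to working accuracy within $n$ steps.

The case of the splitting $(1,0)$ in Theorem 1.1 is the known result of [10], whose approach we follow in passing from a small singular value to a small backward error. The idea that few small singular values force a low-rank loss of orthogonality is due to Giraud, Gratton and Langou [5]. One building block of our examples is a version of the Läuchli matrix [9], and the glued matrices of [14] are the closest precedent for joining such blocks.

Section 2 specifies the algorithms and the arithmetic. Section 3 contains the rounding error analysis behind Theorem 1.1. Section 4 proves Theorem 1.2, and Section 5 proves Theorem 1.3.

*Notation.* From now on, quantities produced by the algorithm are the computed ones. Entry $i$ of a vector $v$ is $v(i)$, and vectors are padded with zeros when necessary. Unmarked norms are 2-norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Constants in $O(\cdot)$ may depend on the method, but not on $n$, $k$ or $t$. We abbreviate $\alpha'=1-\alpha$ and $\beta'=1-\beta$.

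## 2. One-pass Gram-Schmidt algorithms

**Algorithm 2.1 (one-pass GMRES).** Set $\rho=\|b\|$ and $v_1=b/\rho$. For $k=1,2,\dots$:

1. $a=Av_k$ and $s=V_k^Ta$.
2. $h_k=T_ks$.
3. $w=a-V_kh_k$.
4. $h_{k+1,k}=\|w\|$ and $v_{k+1}=w/h_{k+1,k}$.
5. Append the column $(h_k;h_{k+1,k})$ to $H$, solve the least squares problem by Givens rotations, and form $x_k=V_ky$.

If $w=0$, we set $v_{k+1}=0$ and stop after forming $x_k$.

Condition (1.1) covers the following choices. The fourth row contains the matrices of [15, 16] for two relaxation steps, here applied within a single pass.

| Method | $T_k$ | $(\alpha,\beta)$ |
|---|---|---|
| Jacobi (CGS) | $I$ | $(0,0)$ |
| Gauss-Seidel (MGS), or its truncation | $T^{(1)}=(I+L_k)^{-1}$, or $I-L_k$ | $(1,0)$ |
| Backward Gauss-Seidel | $(I+L_k^T)^{-1}$ | $(0,1)$ |
| Two relaxation steps | $I-L_k-L_k^T$, or $T^{(1)}-T^{(1)}L_k^TT^{(1)}$ | $(1,1)$ |
| Exact solve | $(I+L_k+L_k^T)^{-1}$ | $(1,1)$ |
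| SOR step divided by $\omega$ | $(I+\omega L_k)^{-1}$ | $(\omega,0)$ |

For the splitting $(2,0)$, the projector is the average of $I$ and the product of the reflections $I-2v_jv_j^T$.

We make three assumptions.

- **(F1)** Arithmetic is binary with $t$ significant bits, rounds to nearest, and has no overflow or underflow. Inner products may be summed in any order. A norm is the square root of an inner product.
- **(F2)** In each of $Av_k$, $a-V_kh_k$ and $V_ky$, all rows are processed by the same sequence of operations, for example by recursive summation over the columns.
- **(F3)** While $\|L_k\|$ is below a fixed constant, Step 2 has error at most $\varepsilon\|s\|$. It returns $s$ exactly when the columns of $V_k$ have disjoint supports, so that $L_k=0$. For CGS it always returns $s$.

Here $\varepsilon$ is $u$ times a fixed polynomial in $n$, large enough to absorb the standard local error bounds for $k\le n$. Zero entries cause no rounding errors. If only $O(k)$ rows of the vectors are nonzero during the first $k$ steps, then for those steps $\varepsilon$ can be taken polynomial in $k$.

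For $\|A\|=O(1)$, $\|b\|=1$ and small $\|L_k\|$, the standard bounds [7] give

$$\begin{aligned}
&b=\rho v_1+O(\varepsilon),&&AV_k=V_{k+1}H_{k+1,k}+O(\varepsilon),\\
&\|v_j\|=1+O(\varepsilon),&&h_k=T_kV_k^TAv_k+O(\varepsilon).
\end{aligned}\tag{2.1}$$

We also use the backward stability of the Givens solve [7, Chapters 19–20]: the computed $y$ exactly minimizes

$$\|\tilde g-\tilde Hy\|,\qquad\tilde g=\rho e_1+O(\varepsilon),\quad\tilde H=H_{k+1,k}+O(\varepsilon).\tag{2.2}$$

Consequently

$$b-Ax_k=V_{k+1}(\tilde g-\tilde Hy)+O(\varepsilon)(1+\|y\|).\tag{2.3}$$

The sequential MGS loop, in either order, satisfies the same relations and treats all rows alike. The proofs therefore cover it too.

## 3. Rounding error analysis

We prove Theorem 1.1. The error bounds are invariant under scaling, so we take $\|A\|=\|b\|=1$ and write $\kappa=\kappa(A)$. Let $\chi=0$ for a splitting and $\chi=1$ otherwise. Let $s=1$ if $(\alpha,\beta)=(2,0)$ and $s=0$ otherwise. Then $\nu=s+\chi(1+s)$.

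Put $U_k=L_k^T$ and $\eta_k=\|U_k\|_F$, and let $R_k=[\rho e_1,H_{k,k-1}]$, which is upper triangular. Denote the parts of column $j$ of $U_k$ and $R_k$ above the diagonal by $u_j$ and $r_j$, and the diagonal entries of $R_k$ by $\rho_j$. By (1.1) and (2.1),

$$V_k^TAv_k=(I+\alpha L_k+\beta L_k^T)h_k+O(\varepsilon+\chi\eta_k^2).$$

We also have $V_k^TV_k=I+L_k+L_k^T+O(\varepsilon)$. Multiplying Step 3 by $V_k^T$, with $j=k+1$, gives

$$\rho_ju_j=-(\alpha'U_{j-1}^T+\beta'U_{j-1})r_j+f_j,\qquad\|f_j\|=O(\varepsilon+\chi\eta_{j-1}^2).\tag{3.1}$$

### Singular values of the triangular factor

Suppose that $k\ge2$, that $\eta_{k-1}$ is small and that $R_k$ is nonsingular. Then $V_{k-1}$ is well conditioned, $\|V_k\|\le2$ and $\|R_k\|=O(1)$. Since $\varepsilon\kappa$ is small, (2.1) gives

$$1/\sigma_{\min}(H_{k,k-1})=O(\kappa).\tag{3.2}$$

This bound does not use the nonsingularity of $R_k$.

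Let $X=R_k^{-1}$ and $\xi_j=\|R_j^{-1}\|$. Interlacing and (3.2) show that $\sigma_2(X)=O(\kappa)$. For $2\le j\le k$, partition

$$R_k=\begin{bmatrix}R_{j-1}&W_j\\0&*\end{bmatrix},\qquad X=\begin{bmatrix}R_{j-1}^{-1}&*\\0&X^{(j)}\end{bmatrix}.$$

Compress $X$ to the leading singular vectors of its two diagonal blocks. The result is a triangular $2\times2$ matrix, whose determinant is at most $\sigma_1(X)\sigma_2(X)$. Since $X^{(j)}$ is also a submatrix of $X$, we obtain

$$\xi_{j-1}\|X^{(j)}\|=O(\kappa)\,\xi_k,\qquad\|X^{(j)}\|\le\xi_k,\qquad\sigma_2(X^{(j)})=O(\kappa).\tag{3.3}$$

### Loss of orthogonality

We solve (3.1) at each point of $\mathcal S$.

At $(1,1)$, we have $u_j=f_j/\rho_j$ and $1/\rho_j\le\|X^{(j)}\|$.

At $(1,0)$, column $j$ of $U_kR_k$ is $f_j$. Hence $U_k=\sum_jf_je_j^TX$, and $\|e_j^TX\|\le\|X^{(j)}\|$.

At $(2,0)$, let $D=U_k-U_k^T$. The part of column $j$ of $DR_k$ above the diagonal is $f_j$. The corresponding part of $R_k^TDR_k$ is therefore $z_j=R_{j-1}^Tf_j$. This matrix is skew-symmetric, so these entries determine it. With $p\wedge q=pq^T-qp^T$,

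$$D=\sum_j(X^Tz_j)\wedge(X^Te_j),\qquad
X^Tz_j=\begin{bmatrix}f_j\\-X^{(j)T}W_j^Tf_j\end{bmatrix},\quad
X^Te_j=\begin{bmatrix}0\\X^{(j)T}e_1\end{bmatrix}.$$

The upper block of $X^Tz_j$ contributes $O(\|f_j\|\,\|X^{(j)}\|)$. For the lower block, note that $\|p\wedge q\|_F$ is $\sqrt2$ times the area spanned by $p$ and $q$, and that a matrix enlarges areas by at most $\sigma_1\sigma_2$. By (3.3), this block contributes $O(\kappa\|f_j\|\,\|X^{(j)}\|)$.

In all three cases, there is a constant $C_0$ such that

$$\eta_k\le C_0\kappa^s\sum_{j=2}^k(\varepsilon+\chi\eta_{j-1}^2)\,\|X^{(j)}\|.\tag{3.4}$$

Define $\gamma=2C_0n\varepsilon\kappa^s$ and $\theta=c_0(n\kappa^{1+s})^{-\chi}$, where $c_0$ is a small constant. Suppose that $\eta_j\le\gamma\xi_j\le\theta$ for all $j<k$, where $k\le n+1$. By (3.3),

$$\eta_{j-1}^2\|X^{(j)}\|\le\theta\gamma\,\xi_{j-1}\|X^{(j)}\|=O(\theta\gamma\kappa)\,\xi_k.$$

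Then (3.4) gives $\eta_k\le(\tfrac12+O(c_0))\gamma\xi_k\le\gamma\xi_k$. Starting from $\eta_1=0$, induction shows that $\eta_k\le\gamma\xi_k$ for as long as $\gamma\xi_k\le\theta$.

### Backward stability

The matrix $V_{n+1}$ cannot be well conditioned. Hence there is a first $k\le n$ with

$$\sigma_{\min}(R_{k+1})<\sigma:=\gamma/\theta=O(n^2\varepsilon\kappa^\nu),$$

and at this step $\eta_k\le\theta$. By the hypothesis of the theorem, $\sigma\kappa$ is small.

By (3.2), applied to $H_{k+1,k}$, the right singular vector of $R_{k+1}$ for its smallest singular value has a nonzero first entry. Dividing by that entry gives a vector $y_*$ with

$$\|\tilde g-\tilde Hy_*\|=O(\sigma)(1+\|y_*\|).$$

Since $y$ minimizes (2.2), the same quantity bounds both $\|\tilde g-\tilde Hy\|$ and $\|\tilde H(y-y_*)\|$. Thus $\|y-y_*\|=O(\sigma\kappa)(1+\|y_*\|)$, and so $1+\|y_*\|\le2(1+\|y\|)$. Now (2.3) and $\|x_k\|\ge\|y\|/2$ give $\operatorname{berr}(x_k)=O(\sigma)$. This proves Theorem 1.1. ∎

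## 4. Unstable correction matrices

From now on $b=e_1$, and $t$ is sufficiently large. We first force one known rounding error and then amplify it with columns that keep the matrix well conditioned.

### The first rounding error

Let $a_1,\dots,a_m$ be the columns of an upper triangular matrix that begins with

$$a_1=e_1,\qquad a_2=e_2,\qquad a_3=\tfrac54e_2+\delta_0e_3,$$

where $\delta_0\le1$ is a power of two. Let $A_0$ have order $n>m$, norm $O(1)$, and columns $A_0e_k=a_{k+1}$ for $k<m$. Fix an index $g>m$. In our examples, each entry of $A_0e_g$ is zero or a power of two, entries $3$ and $g$ are zero, and entry $2$ is zero or one. Define

$$\tau=2^{-\lfloor t/2\rfloor},\qquad S=I+\tau e_ge_2^T,\qquad A=SA_0S^{-1}.\tag{4.1}$$

Thus $\tau^2\in\{u,2u\}$. To form $A$, subtract $\tau$ times column $g$ from column $2$, and then add $\tau$ times row $2$ to row $g$. In each example below, the resulting entries are floating-point numbers.

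The computed vectors satisfy exactly

$$v_k\in S\operatorname{span}\{e_1,\dots,e_k\},\qquad k\le m.\tag{4.2}$$

That is, $v_k$ is supported on $\{1,\dots,k,g\}$ and $v_k(g)=\tau v_k(2)$. To see this, assume it up to some $k<m$. In a row $i>k+1$, $i\ne g$, the only possible nonzero terms of $Av_k$ come from columns $2$ and $g$, and they cancel exactly. The terms in row $g$ are $\tau$ times those in row $2$. Scaling by $\tau$ commutes with rounding, so (F2) preserves this ratio through Steps 1–4.

The first two steps can be followed exactly. We have $Av_1=e_2+\tau e_g$. Its computed norm is $1$, because $\sqrt{1+2u}<1+u$. Hence $v_2=e_2+\tau e_g$, and $Av_2=\frac54v_2+\delta_0e_3$ is computed without error. Its inner product with $v_2$ is $\frac54+\frac54\tau^2$, which rounds to $\frac54+2u$. By (F3), Step 3 returns

$$w=-2u\,v_2+\delta_0e_3.\tag{4.3}$$

For the rest of this section, rotate the $(2,g)$ plane so that $Se_2/\|Se_2\|$ becomes $e_2$. The normwise relations of Section 2 are unchanged. In these coordinates the matrix is $\hat A=A_0+O(\tau)$. Its first $m-1$ columns agree with those of $A_0$ up to entrywise factors $1+O(u)$.

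By (4.2), $V_k$ is now upper triangular for $k\le m$. Let $Y_k$ be its strictly upper triangular $k\times k$ part, with columns $y_j$ and entries $Y_{ij}$. By (4.3), the only nonzero entry of $Y_3$ is

$$Y_{23}=-\frac{2u}{\delta_0}\bigl(1+O(u/\delta_0)\bigr).\tag{4.4}$$

### Propagation of the error

Suppose that $V_k$ has positive diagonal and that $\eta=\|Y_k\|_F$ is small. Its columns have norm $1+O(\varepsilon)$, so its leading block is $I+Y_k+O(\eta^2+\varepsilon)$. Therefore $L_k=Y_k^T+O(\eta^2+\varepsilon)$, and (1.1) gives

$$I-V_kT_kV_k^T=\begin{bmatrix}-N_k+O(\eta^2+\varepsilon)&0\\0&I\end{bmatrix},\qquad N_k=\alpha'Y_k^T+\beta'Y_k.\tag{4.5}$$

Let $3\le k<m$ and write $a_{k+1}=(x;d)$ with $x\in\mathbb R^k$. Below, $d$ is either $1$ or a constant $\delta$ that depends only on the method. We have $\hat Av_k=(x;d)+O(\eta+\varepsilon)$, so

$$w=\bigl(-N_kx+O(\eta^2+\varepsilon);\ d+O(\eta+\varepsilon)\bigr).$$

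After normalization the new diagonal entry is positive, and

$$y_{k+1}=-N_kx/d+O(\eta^2+\varepsilon).\tag{4.6}$$

### Three amplifying stages

We append columns in *stages* of one of three types. Let $p<q$ be the last two existing indices. The new indices follow $q$ in the order listed. We first evaluate each stage with the error term of (4.6) omitted.

*Type I, for $\beta'\notin\{0,1\}$.* Append

$$a_j=e_q+e_j,\qquad a_{q'}=a_j+\delta e_{q'}.$$

Then $y_j=-\beta'y_q$ and $y_{q'}=-\beta'(y_q+y_j)/\delta$. Thus $y_{q'}=\lambda y_q$ with

$$\lambda=-\beta'(1-\beta')/\delta.$$

*Type II, for $\beta'=1$ and $\alpha'\notin\{0,-1\}$.* Append

$$a_j=e_p+e_q+e_j,\qquad a_{p'}=a_j+\delta e_{p'},\qquad a_{q'}=a_j+\delta e_{q'}.$$

Then $y_j=-N_q(e_p+e_q)$, so $Y_{pj}=-Y_{pq}$ and $Y_{qj}=-\alpha'Y_{pq}$. Since $\beta'=1$, the first $q$ entries of $N_ja_j$ cancel. This leaves

$$-N_ja_j=\alpha'(1+\alpha')Y_{pq}\,e_j.\tag{4.7}$$

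The column $y_{p'}$ is (4.7) divided by $\delta$. Finally, $y_{q'}=y_{p'}+\lambda Y_{pq}e_{p'}$ with

$$\lambda=-\alpha'^2(1+\alpha')/\delta^2.$$

*Type III, for $\beta'=0$ and $\alpha'\ne0$.* Append

$$a_j=e_p+e_j,\quad a_{j'}=e_q+e_{j'},\quad a_{p'}=a_j+\delta e_{p'},\quad a_{q'}=a_{j'}+\delta e_{q'}.$$

Then

$$y_j=-\alpha'Y_{pq}e_q,\qquad y_{j'}=\alpha'^2Y_{pq}e_j,\qquad y_{p'}=-Y_{pq}(\alpha'e_q+\alpha'^3e_{j'})/\delta.$$

The column $y_{q'}$ is also proportional to $Y_{pq}$. Its last entry is $Y_{p'q'}=-\alpha'(Y_{qp'}+Y_{j'p'})/\delta=\lambda Y_{pq}$, with

$$\lambda=\alpha'^2(1+\alpha'^2)/\delta^2.$$

The three types cover exactly the pairs outside $\mathcal S$. Choose the appropriate type, and fix a power of two $\delta\le1$ with $|\lambda|\ge4$.

Repeating a stage does not harm the conditioning. Each of $e_{p'},e_{q'}$ is a difference of two columns divided by $\delta$. Each of $e_j,e_{j'}$ is a column minus one or two such vectors from the preceding stage, or minus $e_2$, $e_3$ or both in the first stage. Hence $[a_1,\dots,a_m]$ and its inverse are both banded. Their norms are $O(1)$ and $O(1/\delta_0)$, regardless of $m$.

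We now restore the error terms. After $i$ stages, let $\eta_i=\|Y\|_F$. Let $\mu_i=\|y_q\|$ for Type I and $\mu_i=|Y_{pq}|$ otherwise.

**Lemma 4.1.** *There are constants $\delta_0,\theta_0>0$ such that the following holds for fixed $\theta\in(0,\theta_0]$ and all large $t$. Put $M_i=2u|\lambda|^i/\delta_0$, and let $J$ be the first index with $M_J\ge\theta$. Then $J=O(t)$, $\mu_J\ge\theta/2$ and $\eta_J=O(\theta)$, with implied constants independent of $\theta$.*

*Proof.* Let $\varphi_i=\|y_q\|$ for Type I and $\varphi_i=\|y_p\|+\|y_q\|$ otherwise. A stage has at most four steps. Without error terms, all its new columns are $O(\varphi_i)$, and those entering $\varphi_{i+1}$ are $O(\mu_i)$. So (4.6) gives a constant $C$, independent of $\delta_0$, such that

$$\bigl|\mu_{i+1}-|\lambda|\mu_i\bigr|\le E_i,\qquad\varphi_{i+1}\le C\mu_i+E_i,\qquad\eta_{i+1}\le\eta_i+C\varphi_i+E_i,$$

where $E_i=C(\eta_i^2+\varepsilon_i)$, provided that $\eta_i$ and $\varepsilon_i$ are small. By (4.2), $\varepsilon_i/u$ is bounded by a fixed polynomial in $i$.

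Set $C_1=2C+1$ and $C_2=CC_1+1$. We claim that for $i\le J$,

$$M_i/2\le\mu_i\le2M_i,\qquad\varphi_i\le C_1M_i,\qquad\eta_i\le C_2M_i.$$

This holds for $i=0$ by (4.4), with $|\mu_0/M_0-1|\le1/4$. If it holds up to some $i<J$, then

$$\sum_{l\le i}\frac{E_l}{M_l}\le2CC_2^2\theta+C\delta_0\sum_{l\ge0}\frac{\varepsilon_l}{u}4^{-l}\le\frac14$$

for small $\theta_0$ and $\delta_0$. In particular, $\eta_i$ and $\varepsilon_i$ are small. Telescoping gives $|\mu_{i+1}/M_{i+1}-\mu_0/M_0|\le1/4$. Moreover $\varphi_{i+1}\le C_1M_i$ and $\eta_{i+1}\le2C_2M_i\le C_2M_{i+1}$. This proves the claim, and $\theta\le M_J\le|\lambda|\theta$ completes the proof. ∎

### The computed residuals

For Theorem 1.2(a), use the $J$ stages of Lemma 4.1. For part (b), use no stages, so that $m=3$, and leave $\delta_0$ free. In both cases set $n=g=m+1$ and complete $A_0$ by

$$A_0e_m=e_n,\qquad A_0e_n=e_1+e_l.$$

Take $l=m$ for Types I and II, and $l=m-1$ for Type III and for part (b).

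The first row of $A_0$ is $e_n^T$. Up to a column permutation, $A_0$ equals $(I+e_le_1^T)[a_1,\dots,a_m,e_n]$. Hence $\kappa:=\kappa(A)=\Theta(1/\delta_0)$. Since $\|A\|\|x\|\le\kappa\|Ax\|$, any $x$ with residual $r$ satisfies

$$\operatorname{berr}(x)\ge\frac{\|r\|}{1+\kappa(1+\|r\|)}.\tag{4.8}$$

First let $k<n$. In the original coordinates, (4.2) and (F2) give $(Ax_k)(1)=x_k(n)-\tau x_k(2)=0$. Thus $\|b-Ax_k\|\ge1$.

Now let $k=n$, put $\eta=\|Y_m\|_F$, and return to rotated coordinates. Apply (4.5) to the last two steps, using $\tau\eta=O(\eta^2+\varepsilon)$. Step $m$ gives $y_n=O(\eta^2+\varepsilon)$, and step $n$ gives

$$h:=h_{n+1,n}=\|N_ne_l\|+O(\eta^2+\varepsilon).\tag{4.9}$$

Here $\|N_ne_m\|\ge|\beta'|\,\|y_m\|$ and $\|N_ne_{m-1}\|\ge|\alpha'Y_{m-1,m}|$.

Put $\omega=\eta+\tau+\varepsilon$ and suppose that $\kappa^2\omega$ is small. We have $V_n=I+O(\omega)$ and $h=O(\omega)$. By (2.1), the top $n\times n$ block of $\tilde H$ is $A_0+O(\omega)$, and its last row is $he_n^T+O(\varepsilon)$.

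Write $\tilde g-\tilde Hy=(z;\zeta)$ with $\zeta$ scalar. This vector has norm at most $2$ and is orthogonal to the columns of $\tilde H$. Therefore $\|z\|=O(\kappa\omega)|\zeta|$. The first $n$ equations then give

$$y=x_*+O(\kappa^2\omega),\qquad x_*=A_0^{-1}e_1,\qquad x_*(n)=1.$$

The last equation gives $|\zeta|\ge h/2-O(\varepsilon)\|x_*\|$. Since $\|V_nz+\zeta v_{n+1}\|\ge|\zeta|/2$, relation (2.3) yields

$$\|b-Ax_n\|\ge h/4-O(\varepsilon)\|x_*\|,\qquad\|x_n\|\le2\|x_*\|.\tag{4.10}$$

In part (a), $\kappa$ is bounded. Fix $\theta$ so small that $\kappa^2\omega$ is small for large $t$ and the first term of (4.9) dominates. Then $h$ is bounded below by a positive constant. Since $n=O(t)$, we have $\varepsilon\to0$ as $t\to\infty$. The assertion follows from (4.10) and (4.8).

In part (b), choose $\delta_0=\Theta(1/K)$. Now $x_*=e_4-e_1$ and $\varepsilon=O(u)$. For large $t$, (4.4) and (4.9) give $h\ge|\alpha'|u/\delta_0-O(u)$. For large $K$, (4.10) therefore gives $\operatorname{berr}(x_4)\ge cu\kappa$. For $k<4$, (4.8) gives $\operatorname{berr}(x_k)\ge1/(1+2\kappa)\ge cu\kappa$. This proves Theorem 1.2. ∎

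## 5. Complete stagnation of CGS-GMRES

For CGS we have $\alpha'=\beta'=1$, and Type II with $\delta=1/2$ has $\lambda=-8$. Take the $J$ stages of Lemma 4.1, where $\theta$ is a small power of two fixed below. Append one more column $a_m=e_p+e_q+e_m$.

Put $\delta_1=\theta^2$, $g=m+2$ and $n=m+C_*t$, where the integer $C_*$ is also fixed below. Complete $A_0$ by

$$\begin{aligned}
A_0e_m&=a_m+\delta_1(e_{m+1}+e_n),&A_0e_{m+1}&=\delta_1(e_{m+2}-e_1),\\
A_0e_i&=\delta_1e_{i+1}\quad(m+2\le i<n),&A_0e_n&=\delta_1e_1,
\end{aligned}$$

and define $A$ by (4.1). In the original coordinates, the rows that we need are

$$\begin{aligned}
(Av)(1)&=\delta_1\bigl(v(n)-v(m+1)\bigr),\\
(Av)(m+1)&=\delta_1v(m),\\
(Av)(m+3)&=\delta_1\bigl(v(m+2)-\tau v(2)\bigr),\\
(Av)(i)&=\delta_1v(i-1)\qquad(m+4\le i<n),\\
(Av)(n)&=\delta_1\bigl(v(m)+v(n-1)\bigr).
\end{aligned}\tag{5.1}$$

Given $A_0v$, rows $m+1,\dots,n-1$ determine $v(m),\dots,v(n-2)$. Rows $n$ and $1$ then determine $v(n-1)$ and $v(n)$. The remaining entries follow from the banded inverse of $[a_1,\dots,a_m]$. Thus $\kappa(A)=O(1/(\delta_0\delta_1))$, independently of $t$.

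### A repeated basis vector

For large $t$ we have $\tau,\varepsilon\le\theta^2$. By Lemma 4.1 and (4.6), $\|Y_m\|_F=O(\theta)$. At step $m$, equations (4.5) and (4.7) give

$$w=2Y_{pq}e_m+O(\theta^2),\qquad|Y_{pq}|\ge\theta/2.$$

The accumulated error dominates the new direction, which has size $O(\delta_1)$. Let $\Pi$ be the orthogonal projector onto the first $m$ coordinates. For some absolute constant $C_3\ge1$,

$$v_{m+1}=\pm e_m+O(\theta),\qquad\|V_mV_m^T-\Pi\|\le C_3\theta.\tag{5.2}$$

The rotation is $I+O(\tau)$, so we may take (5.2) to hold in the original coordinates. We use these from now on.

### All later vectors repeat

A CGS step, including the normalization, commits an error equivalent to a perturbation $O(k(k+n)u)$ of $w$. This bound needs no orthogonality: each of the $k$ coefficients is $O(1)$ and has error $O(nu)$, and the update has error $O(k^2u)$. Let $k_{\max}=cu^{-1/2}$, with $c\le1$ so small that the perturbation is at most $\theta$ for $k\le k_{\max}$.

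For $k=m+\ell\le k_{\max}$ and $\ell\ge1$, we claim that

$$V_kV_k^T-\Pi=\Lambda_\ell z_\ell z_\ell^T+F_\ell,\qquad\|z_\ell\|=1,\quad\Lambda_\ell\ge\ell/2,\quad\|F_\ell\|\le2C_3\theta,\tag{5.3}$$

and that $z_\ell$ and one of $\pm v_k$ lie within $\theta^{1/2}$ of $e_m$. For $\ell=1$ this follows from (5.2).

Assume the claim up to $\ell$. Since $e_m^TAe_m=1$, we have $|z_\ell^TAv_k|\ge1/2$ for small $\theta$. Since $\|(I-\Pi)A\|=O(\theta^2)$, the next step gives

$$w=-\Lambda_\ell(z_\ell^TAv_k)z_\ell+O(\theta).$$

Consequently

$$h_{k+1,k}\ge\ell/5,\qquad v_{k+1}=\phi z_\ell+r,\tag{5.4}$$

where $r\perp z_\ell$, $\|r\|=O(\theta/\ell)$ and $|\phi|=1+O(\theta)$. With $\Lambda'=\Lambda_\ell+\phi^2$ and $z'=z_\ell+\phi r/\Lambda'$, completing the square gives

$$\Lambda_\ell z_\ell z_\ell^T+v_{k+1}v_{k+1}^T=\Lambda'z'z'^T+(1-\phi^2/\Lambda')\,rr^T.$$

Set $z_{\ell+1}=z'/\|z'\|$ and $\Lambda_{\ell+1}=\Lambda'\|z'\|^2$, and add the last term to $F_\ell$ to form $F_{\ell+1}$. Then

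$$\Lambda_{\ell+1}\ge\Lambda_\ell+\tfrac12,\qquad\|z_{\ell+1}-z_\ell\|=O(\theta/\ell^2),\qquad\|F_{\ell+1}-F_\ell\|=O(\theta^2/\ell^2).$$

The last two bounds are summable. Thus $\|z_{\ell+1}-e_m\|=O(\theta)$ and $\|F_{\ell+1}\|\le C_3\theta+O(\theta^2)$, and (5.4) gives $v_{k+1}=\pm e_m+O(\theta)$. This closes the induction for a small absolute $\theta$, which we now fix. In particular,

$$|v_k(m)|\ge1/2\qquad(m\le k\le k_{\max}).\tag{5.5}$$

### Decay of the trailing entries

Define

$$\psi_k=\bigl(2^{i-m}v_k(i)\bigr)_{i=m+3}^{n-1},\qquad\Psi_k=1+\sum_{j\le k}\|\psi_j\|^2.$$

By (4.2) and (5.1), $\psi_k=0$ for $k\le m+1$. For $k=m+\ell$, the componentwise error bound for Steps 1–4 gives

$$h_{k+1,k}\,|v_{k+1}(i)|\le2\Bigl((|A|\,|v_k|)(i)+\sum_{j\le k}|h_k(j)|\,|v_j(i)|\Bigr).$$

Since $\|V_k\|^2=O(\ell)$, we have $\|h_k\|=O(\sqrt\ell)$. Multiply the inequality by $2^{i-m}$ and take the norm over $i$. By (5.1), (5.4) and the Cauchy-Schwarz inequality,

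$$\|\psi_{k+1}\|^2\le C_4\Psi_k/\ell$$

for an absolute constant $C_4$. Hence $\Psi_{k+1}\le(1+C_4/\ell)\Psi_k$, and $\Psi_k\le(3k)^{C_4}$. Since $k\le2^{t/2}$, a sufficiently large absolute $C_*$ ensures that

$$|v_k(n-1)|\le2^{1-C_*t}(3k)^{C_4/2}\le u/8\qquad(k\le k_{\max}).\tag{5.6}$$

### The computed iterates

For $m\le k\le k_{\max}$, (5.5) and (5.6) show that the sum $\delta_1v_k(m)+\delta_1v_k(n-1)$ rounds to $\delta_1v_k(m)$. For $k<m$ both terms are zero. By (5.1), entries $n$ and $m+1$ of the computed product $Av_k$ are therefore equal. Induction with (F2) shows that $v_k(n)=v_k(m+1)$ exactly for all $k\le k_{\max}$.

The first entry of the computed $Av_k$ is thus zero. Since $v_1=e_1$, the first row of $H_{k+1,k}$ is zero, while its subdiagonal entries are positive.

Each Givens rotation then has cosine exactly zero. It moves the zero row, together with the only nonzero entry of the right-hand side, down by one position. The resulting triangular system is nonsingular and has a zero right-hand side. Hence $y=0$ and $x_k=0$. A restart begins from the same residual $b$ and repeats the same computation. This proves Theorem 1.3. ∎

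## 6. Conclusions

Within the family (1.1), two first-order coefficients of the correction matrix decide whether one-pass GMRES is weakly stable. At three pairs of coefficients, an algebraic identity ties the loss of orthogonality to convergence. At every other pair, rounding errors can grow geometrically on matrices of bounded condition number. For the Jacobi choice, this growth can lock the basis onto one direction and prevent any progress for a number of steps exponential in the order of the matrix.

The counterexamples are worst-case constructions, and we have not evaluated their constants. They show that increasing the precision does not give a guarantee, but they make no numerical claim about a particular IEEE format. Methods with a second pass, such as that of [16], and methods with Pythagorean normalization lie outside the classification. It remains to determine whether the other unstable methods recover after step $n$, and what CGS-GMRES can guarantee for symmetric or positive real matrices.

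## References

[1] Å. Björck, Solving linear least squares problems by Gram-Schmidt orthogonalization, BIT 7 (1967) 1–21.

[2] E. Carson, K. Lund, Y. Ma, E. Oktay, On the loss of orthogonality in low-synchronization variants of reorthogonalized block classical Gram-Schmidt, arXiv:2408.10109.

[3] E. Carson, Y. Ma, On the backward stability of s-step GMRES, arXiv:2409.03079.

[4] J. Drkošová, A. Greenbaum, M. Rozložník, Z. Strakoš, Numerical stability of GMRES, BIT 35 (1995) 309–330.

[5] L. Giraud, S. Gratton, J. Langou, A rank-k update procedure for reorthogonalizing the orthogonal factor from modified Gram-Schmidt, SIAM J. Matrix Anal. Appl. 25 (2004) 1163–1177.

[6] L. Giraud, J. Langou, M. Rozložník, J. van den Eshof, Rounding error analysis of the classical Gram-Schmidt orthogonalization process, Numer. Math. 101 (2005) 87–100.

[7] N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd edition, SIAM, 2002.

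[8] A. Kiełbasiński, Analiza numeryczna algorytmu ortogonalizacji Grama-Schmidta, Matematyka Stosowana 2 (1974) 15–35.

[9] P. Läuchli, Jordan-Elimination und Ausgleichung nach kleinsten Quadraten, Numer. Math. 3 (1961) 226–240.

[10] C. C. Paige, M. Rozložník, Z. Strakoš, Modified Gram-Schmidt (MGS), least squares, and backward stability of MGS-GMRES, SIAM J. Matrix Anal. Appl. 28 (2006) 264–284.

[11] S. Balay et al., PETSc/TAO Users Manual, Argonne National Laboratory.

[12] A. Ruhe, Numerical aspects of Gram-Schmidt orthogonalization of vectors, Linear Algebra Appl. 52/53 (1983) 591–601.

[13] Y. Saad, M. H. Schultz, GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Stat. Comput. 7 (1986) 856–869.

[14] A. Smoktunowicz, J. L. Barlow, J. Langou, A note on the error analysis of classical Gram-Schmidt, Numer. Math. 105 (2006) 299–313.

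[15] K. Świrydowicz, J. Langou, S. Ananthan, U. Yang, S. Thomas, Low synchronization Gram-Schmidt and generalized minimal residual algorithms, Numer. Linear Algebra Appl. 28 (2021) e2343.

[16] S. Thomas, E. Carson, M. Rozložník, A. Carr, K. Świrydowicz, Iterated Gauss-Seidel GMRES, arXiv:2205.07805.
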